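# SHORTEST PATHS, NARROW FLOWS, AND NETWORK LOADING WITH ARBITRARY FACILITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider shipping $d$ units of a single commodity between $k$ terminals (sources and sinks) of a directed or undirected network with $n$ nodes and $m$ arcs. Each arc can be loaded with any number of facilities from an arbitrary catalog of integer capacities. Facility costs and flow costs are nonnegative and can vary freely from arc to arc. More generally, the cost of an arc can be any nondecreasing subadditive function of its integer flow.

For every $0<\varepsilon\le 1$, we show that (i) some solution within a factor $1+\varepsilon$ of the optimum has cutwidth at most $w=(k+\log md)^{2^{O(1/\varepsilon)}}$; (ii) a single shortest path computation in an auxiliary network with $(nd)^{O(w)}$ nodes finds a solution with this cost guarantee; and (iii) a flow formulation on the same nodes approximates the dominant of the integer hull of the loading problem within the same factor. For polynomially bounded demand and polylogarithmically many terminals, these results give a quasi-polynomial approximation scheme. Under the Exponential Time Hypothesis, no approximation scheme runs in time polynomial in $n$ and $d$, even for one source and one sink in an undirected network.

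**Keywords:** Shortest paths, network loading, subadditive costs, approximation schemes, extended formulations.

## 1. INTRODUCTION

The simplest way to design a network for one commodity is to keep the commodity together. We price each arc at the cost of the cheapest facilities that can carry all $d$ units, and load a shortest path from the origin to the destination. This design can cost almost twice the optimum. For example, a facility of capacity $d-1$ must be bought twice unless the last unit takes another route. With many facility sizes, a good design might split and recombine its flow repeatedly, in amounts of every order of magnitude.

How much of this splitting is necessary? Does the problem remain, in some approximate sense, a shortest path problem? Is there a linear program that is nearly exact for every catalog of facilities and every tariff? These questions arise whenever transmission lines or vehicles come in several sizes. The resulting costs are neither convex nor concave, so neither minimum cost flow theory nor Zangwill's [15] theory of extreme flows applies.

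Magnanti and Mirchandani [12] showed that a shortest path is optimal with one facility type, and with two or three types whose capacities divide one another and whose relative prices are the same on all arcs. They gave linear programs for these cases, and an asymptotically optimal heuristic for the general two-facility problem. They left open the treatment of flow costs and of larger catalogs. Chopra, Gilboa, and Sastry [4] proved NP-hardness for one facility of capacity $C$ with flow costs, and for two facilities of capacities $1$ and $C$. They also solved both problems in polynomial time for bounded $d/C$. Since simple heuristics are accurate for large $d/C$, these two models have approximation schemes.

For arbitrary capacities, Chakrabarty, Chekuri, Khanna, and Korula [3] note the factor 2 guarantee for one origin and one destination. The same factor holds for any fixed number of terminals: replace each cost function by its least concave majorant and apply the method of Erickson, Monma, and Veinott [6]. We know of no better guarantee for arbitrary catalogs on general networks, even with polynomially bounded demand and quasi-polynomial time. Among recent results for related models, Gholami and Hajiaghayi [8] obtain a logarithmic factor for many commodities, and Nematollahi and Vaz [13] obtain an approximation scheme on trees.

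We show that, for every catalog, the network can be swept in such a way that a nearly optimal flow uses few arcs at any one time. With $k$ terminals and relative error $\varepsilon$, the number of arcs is at most $(k+\log md)^{2^{O(1/\varepsilon)}}$. The problem therefore becomes, up to the factor $1+\varepsilon$, a shortest path problem whose nodes record where the commodity currently is. For fixed $\varepsilon$, polynomially bounded $d$, and polylogarithmic $k$, this problem has quasi-polynomial size.

Our proof borrows several familiar devices. The auxiliary network is a token game of the kind used by Feldman and Ruhl [7]. We sample paths as in cut sparsification (Benczúr and Karger [2]), count cuts by Karger's [11] tree packing argument, and twice select the cheapest of several disjoint sets, as in Baker's [1] method. We also use a maximal inequality whose proof follows an idea of Rota [14]. The new ingredients are the robust designs of Section 3 and the rounding procedure of Section 4.

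Section 2 formulates the model and states the structural theorem. Section 3 enlarges an optimal design slightly, so that on every cut the spare capacity is comparable to the total capacity of all but a few arcs. Section 4 uses this spare capacity to consolidate the flow. Section 5 derives the algorithm and the linear program, and shows that under the Exponential Time Hypothesis the running time cannot be made polynomial. Section 6 lists some open questions.

## 2. NOTATION AND MODEL FORMULATIONS

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs. An integer supply vector $b$, whose components sum to zero, is nonzero at $k\ge2$ *terminals*. The total supply is $d$. Facility $j\in\{1,\dots,J\}$ has a positive integer capacity $C_j$ and costs $a_{ej}\ge0$ on arc $e$. Each unit of flow on $e$ costs $p_e\ge 0$.

[Problem P(IP)]:

$$\text{minimize }\sum_{e\in A}\Big(p_ef_e+\sum_j a_{ej}y_{ej}\Big)$$

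subject to:

$$\sum_{e\text{ leaving }i}f_e-\sum_{e\text{ entering }i}f_e=b_i\quad\text{for all } i\in N \tag{2.1}$$

$$0\le f_e\le\sum_jC_jy_{ej},\qquad y_{ej}\in\mathbb Z_+\quad\text{for all } e,j.$$

We assume that the problem is feasible. Some optimal flow is integer and acyclic, and so carries at most $d$ units on each arc. An acyclic flow uses at most one of two opposite arcs, so we can model an undirected arc by such a pair.

Eliminating the design variables gives an instance of the following problem.

[Problem P($\phi$)]:

$$\text{minimize }\sum_{e\in A}\phi_e(f_e)\quad\text{subject to (2.1) and } f_e\in\{0,\dots,d\}\text{ for all }e\in A.$$

Here each $\phi_e$ is nondecreasing, vanishes at zero, and is *subadditive*: $\phi_e(x+x')\le\phi_e(x)+\phi_e(x')$ whenever $x+x'\le d$. For P(IP), the knapsack recursion tabulates these functions in time polynomial in $d$ and the input size.

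Given an ordering of the nodes, we call each of its initial segments a *prefix*. A flow has *width* at most $w$ if, in some ordering, all arcs with positive flow point forward and at most $w$ of them leave any prefix. Let

$$L=k+\log_2(16md).$$

**Theorem 2.1.** *There is an absolute constant $\kappa$ such that, for every $0<\varepsilon\le1$, Problem P($\phi$) has a solution of width at most $w=L^{2^{\kappa/\varepsilon}}$ whose cost is at most $1+\varepsilon$ times the optimum.*

The proof continues through Section 4. It suffices to obtain the factor $1+5\varepsilon$ when $1/\varepsilon$ is an integer. We set $\lambda=10L/\varepsilon$.

### 2.1 The Reference Network

Fix an optimal acyclic flow $f$. Form an acyclic network $H$ from the arcs with $f_e>0$, a new origin $O$, a new destination $D$, and $k$ *terminal arcs* joining $O$ to the sources and the sinks to $D$. Extend $f$ to an $O$-$D$ flow of value $d$. Note that $H$ has at most $3m$ arcs.

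Let $c_e=\phi_e(f_e)$, with $c_e=0$ on terminal arcs. For every original arc of $H$, monotonicity and subadditivity give

$$\phi_e(x)\le c_e\lceil x/f_e\rceil. \tag{2.2}$$

We scale the costs so that $\sum_e c_e=1$. (If the optimum is zero, every solution in $H$ is free, and we can use any weights of sum one on the original arcs.)

A *design* is a capacity vector $u$ on $H$ in which each $u_e$ is a positive integer multiple of $f_e$, with $u_e=f_e$ on terminal arcs. We regard it as $u_e/f_e$ *copies* of each arc, so its cost is $\sum_e c_eu_e/f_e$.

A *cut* is a node set $S$ containing $O$ but not $D$. Let $\partial S$ be the set of arcs with exactly one end in $S$. For any vector $x$, let $x^+(S)$ and $x^-(S)$ be its sums over the arcs leaving and entering $S$. The *surplus* of a design on $S$ is

$$\sigma(S)=u^+(S)-d=f^-(S)+(u-f)^+(S). \tag{2.3}$$

The *scales* are the numbers $1,2,4,\dots$, up to and including the first power of two that exceeds $d$. There are at most $L$ of them.

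We need two facts about flows. The first is standard.

**Lemma 2.2.** *Let $x$ be a flow between two nodes and let $\tau>0$. There is a random flow $\tilde x$ with expectation $x$ whose arc flows and value are multiples of $\tau$ and differ from those of $x$ by less than $\tau$.*

Proof. Add a return arc. Then $x/\tau$ lies in the integral polytope of circulations between $\lfloor x/\tau\rfloor$ and $\lceil x/\tau\rceil$, and so is a convex combination of its integer points. ⊗

**Lemma 2.3.** *Suppose capacities $u_e\in(0,\infty]$ on $H$ admit a flow of value $v>0$, and let $0\le\omega_e<u_e$. There are a flow $h\le u$ of value $v$ and a node ordering, in which all arcs with positive flow point forward, with the following property. If an arc $e$ has slack $\theta=u_e-h_e<\omega_e$, then $e$ leaves a prefix $S$ that is a cut and satisfies*

$$u^+(S)-v\le\sum_{e'\text{ leaving }S}\min(\omega_{e'},\theta). \tag{2.4}$$

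Proof. The feasible flows form a compact set. Choose $h$ so that the numbers $\min(u_e-h_e,\omega_e)$, sorted in increasing order, form a lexicographically largest vector. Let $\Gamma$ be the digraph of the reversals of all arcs with positive flow. For $\theta\ge0$, let $\Gamma_\theta$ consist of $\Gamma$ and all arcs $e'$ whose slack exceeds $\min(\omega_{e'},\theta)$.

These digraphs form a finite nested family. Sort the strong components of the largest in reverse topological order. Within each component, sort the components of the next largest in the same way, and continue down to $\Gamma$. For every digraph in the family, the strong components are now intervals, and the arcs between components point backward. Since $\Gamma$ is acyclic, arcs with positive flow point forward.

Let $e$ have slack $\theta<\omega_e$. Then $h_e>0$. Suppose $\Gamma_\theta$ had a path from the tail of $e$ to its head. Rerouting a little flow from $e$ along this path would raise the number associated with $e$, which equals $\theta$, and would lower only numbers exceeding $\theta$. This contradicts the choice of $h$.

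So $e$ leaves the prefix $S$ that ends with the component of its tail in $\Gamma_\theta$. No arc of $\Gamma_\theta$ leaves $S$. Hence no flow enters $S$, and every leaving arc $e'$ has slack at most $\min(\omega_{e'},\theta)$. Since positive flow leaves $S$, it is a cut with $h^+(S)=v$, and (2.4) follows. ⊗

## 3. ROBUST DESIGNS

A design is *$R$-robust* if, for every cut $S$, we can set aside at most $R$ of the arcs leaving $S$ so that the others have total capacity at most $R(\sigma(S)+\tfrac12)$.

**Example 1.** Consider a ladder with $d$ rungs. The flow starts on one rail, and each rung transfers one unit to the other rail. This flow has width 3. However, the cut consisting of the first rail has $d$ equal arcs and no surplus, so the design $u=f$ is not robust unless $R$ is of order $d$. Doubling an $\varepsilon$ fraction of the rungs gives this cut a surplus of about $\varepsilon d$.

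We show that all cuts of any network can be repaired simultaneously at small cost.

**Proposition 3.1.** *Some design of cost at most $1+3\varepsilon$ is $R$-robust for an integer $R$ with $\lambda\le R\le\lambda^{2^{O(1/\varepsilon)}}$.*

For a scale $\delta$, let $n_\delta(S)$ be the number of arcs leaving $S$ with $f_e\ge\delta$. Let $s_\delta(S)$ be the sum of $f_e$ over the other arcs leaving $S$. We begin with these small arcs.

**Lemma 3.2.** *Some design of cost at most $1+\varepsilon$ satisfies, for all scales $\delta$ and cuts $S$,*

$$s_\delta(S)\le\lambda\big[\sigma(S)+\delta(\lambda+n_\delta(S))\big]. \tag{3.1}$$

Proof. Start with $u=f$. For each scale $\delta$, apply Lemma 2.2 to $x=f/\lambda$ with $\tau=\delta$. Add $\lceil\tilde x_e/f_e\rceil$ copies of every nonterminal arc with $f_e<\delta$. Such an arc receives at most $2\delta/f_e$ copies with probability $f_e/(\lambda\delta)$, and none otherwise. The expected added cost over all scales is at most $2L/\lambda\le\varepsilon$. Fix an outcome that costs no more.

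At scale $\delta$ we have $\tilde x^+(S)\ge d/\lambda-\delta$. The leaving arcs that are terminal or have $f_e\ge\delta$ account for at most

$$\big(f^+(S)-s_\delta(S)+k\delta\big)/\lambda+(n_\delta(S)+k)\delta$$

of this amount. The capacity added to the remaining arcs is therefore at least $(s_\delta(S)-f^-(S))/\lambda-\delta(n_\delta(S)+2k+1)$. Now use (2.3) and $2k+1\le\lambda$. ⊗

To use (3.1), we must bound the number of large arcs on a cut. Let $B$ be an arc set containing the terminal arcs, and let $W\ge\lambda$. We call $B$ *$W$-controlled* in a design if, for every scale $\delta$, there is a random subgraph $T_\delta$ of $H$ such that

(i) $T_\delta$ is always connected (ignoring directions) and contains $O$, $D$, and all arcs of $B$ with $f_e\ge\delta$; and

(ii) $\mathbb E|T_\delta\cap\partial S|\le W(1+\sigma(S)/\delta)$ for every cut $S$.

Adding copies preserves both this property and (3.1). If both hold, and every arc leaving $S$ with $f_e\ge\delta$ belongs to $B$, then

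$$n_\delta(S)\le W(1+\sigma(S)/\delta)\qquad\text{and}\qquad s_\delta(S)\le2\lambda W(\sigma(S)+\delta). \tag{3.2}$$

Fix a decomposition of $f$ into weighted $O$-$D$ paths. The set of terminal arcs is $\lambda$-controlled. To see this, let $T_\delta$ be the union of one random path and, for each terminal arc with $f_e\ge\delta$, one random path through that arc. Choose each path in proportion to its weight. A path that enters $S$ exactly $i$ times has $1+2i$ arcs in $\partial S$. Since $\delta\le 2d$ and $f^-(S)\le\sigma(S)$, condition (ii) holds with $4+2k\le\lambda$.

**Lemma 3.3.** *Suppose a design satisfies (3.1) and $B$ is $W$-controlled. Let $K=4\lambda W$. There is an arc set $M$, disjoint from $B$, with the following properties.*

*(a) If $e$ maximizes $f_e$ among the arcs outside $B$ that leave a cut $S$, and $e\notin M$, then $f_e\le2K\sigma(S)$.*

*(b) By adding copies of total cost at most $\varepsilon^2$, we can make $B\cup M$ a $\lambda^6W^2$-controlled set.*

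Proof. For each scale $\delta\le d$, apply Lemma 2.3 with $v=d$ and the following data. The capacities are those of the given design, except that arcs outside $B$ with $f_e\ge2\delta$ have infinite capacity. Let $\omega_e=\delta/K$ on arcs outside $B$ with $\delta\le f_e<2\delta$, and $\omega_e=0$ elsewhere. Let $M_\delta$ be the set of arcs whose slack is less than $\omega_e$, and let $M=\bigcup_\delta M_\delta$.

(a) Choose $\delta$ with $\delta\le f_e<2\delta$. At this scale no infinite arc leaves $S$, and $e$ has slack at least $\delta/K$. Hence $\sigma(S)\ge u^+(S)-h^+(S)\ge\delta/K$.

(b) We carry out Steps 1 to 3 separately for each scale $\delta\le d$.

*Step 1: Detours.* For each arc of $M_\delta$, select the prefix $S$ given by Lemma 2.3. By (2.4), no infinite arc leaves $S$, and $\sigma(S)\le s_{2\delta}(S)/K$. By (3.2), $s_{2\delta}(S)\le(K/2)(\sigma(S)+2\delta)$. It follows that $\sigma(S)\le2\delta$ and $s_{2\delta}(S)\le2K\delta$.

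Call the arcs of $B$ with $f_e\ge2\delta$ *trunks*. For each selected prefix $S$, the arcs of $\partial S$ other than trunks carry at most $s_{2\delta}(S)+f^-(S)\le3K\delta$ units of $f$.

Delete the trunks from each path in the decomposition of $f$. Call a remaining maximal subpath $P$ a *detour* if it contains an arc of $M_\delta$, and give it the weight $x_P$ of its path. The ends of all detours lie in the set $V$ consisting of $O$, $D$, and the ends of the trunks.

The selected prefixes divide the node ordering into intervals, and no detour stays within one interval. So a detour through an arc $e$ crosses one of the at most two selected prefixes that bound the interval containing the tail of $e$. Therefore

$$\sum_{P\ni e}x_P\le\min(f_e,6K\delta)\quad\text{for every arc }e. \tag{3.3}$$

*Step 2: Buying surplus.* Let $\eta=1/(\lambda^2K)$. For every detour $P$ without a terminal arc, independently draw a Poisson variable $X_P$ with mean $\eta x_P/\delta$. Add $X_P\lceil\delta/f_e\rceil$ copies of each arc $e$ of $P$. By (3.3), the expected number of copies added to any arc is at most $\eta(1+6K)\le7/\lambda^2$. So with probability at least $3/4$, the added cost is at most $28/\lambda^2\le\varepsilon^2/L$.

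Let $x(S)$ and $X(S)$ be the sums of $x_P$ and $X_P$ over the detours that start in $S$ and end outside it. Both depend only on the *trace* $S\cap V$. Detours containing terminal arcs have total weight at most $2k\delta$. Thus $X(S)$ is Poisson with mean $\nu(S)\ge\eta(x(S)/\delta-2k)$.

Put $\alpha(S)=\mathbb E|T_{2\delta}\cap\partial S|\ge1$. We claim that, for every positive integer $j$, the cuts with $\alpha(S)\le j$ have at most $2\cdot4^{Lj}$ traces. Choose one such cut for each trace. By Markov's inequality, some realization $T$ of $T_{2\delta}$ has $|T\cap\partial S|\le2j$ for at least half of the chosen cuts. Since $T$ is connected and contains $V$, the set $T\cap\partial S$ determines the trace. There are at most $(3m+1)^{2j}\le4^{Lj}$ such sets, which proves the claim.

A Poisson variable $X$ with mean $\nu$ has $\mathbb E\exp(-X)\le\exp(-\nu/2)$, so $\Pr[X\le\nu/2-\lambda j]\le\exp(-\lambda j)$. Moreover, $\sum_{j\ge1}2\cdot4^{Lj}\exp(-\lambda j)<1/4$. We can therefore fix an outcome that meets the cost bound and has $X(S)\ge\nu(S)/2-2\lambda\alpha(S)$ for all cuts $S$.

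Let $\sigma'$ be the surplus after the additions at all scales. Each unit counted by $X(S)$ adds at least $\delta$ to the capacity leaving $S$, so $\sigma'(S)\ge\delta X(S)$. Using $\eta k\le 1$ and condition (ii), we obtain

$$\frac{x(S)}\delta\le\frac{6\lambda W}{\eta}\Big(1+\frac{\sigma'(S)}\delta\Big)=24\lambda^4W^2\Big(1+\frac{\sigma'(S)}\delta\Big). \tag{3.4}$$

*Step 3: Covering $M_\delta$.* Select each detour independently with probability $\min(1,Lx_P/\delta)$. (This step buys nothing.) Every arc of $M_\delta$ lies on detours of total weight $f_e\ge\delta$, and so is missed with probability at most $\exp(-L)$. Hence the selected detours cover $M_\delta$ with probability at least $1/2$. Let $U_\delta$ be their union, conditioned on this event.

A detour that enters $S$ exactly $i$ times has at most $2i$ arcs in $\partial S$, unless it starts in $S$ and ends outside, when it has $2i+1$. By (3.4),

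$$\mathbb E|U_\delta\cap\partial S|\le\frac{2L}\delta\big(x(S)+2f^-(S)\big)\le50L\lambda^4W^2\Big(1+\frac{\sigma'(S)}\delta\Big).$$

Finally, enlarge each $T_\delta$ by all the $U_{\delta'}$ with $\delta'\ge\delta$. The result is connected, because every added detour has its ends in $T_\delta$. It contains every arc of $B\cup M$ with $f_e\ge\delta$. It satisfies (ii) with the constant $W+50L^2\lambda^4W^2\le\lambda^6W^2$. ⊗

**Proof of Proposition 3.1.** Start with the design of Lemma 3.2, with $B$ equal to the set of terminal arcs, and with $W=\lambda$. Apply Lemma 3.3. If $\sum_{e\in M}c_e>\varepsilon$, use part (b), replace $B$ by $B\cup M$, and repeat. The successive sets $M$ are disjoint, so within $1/\varepsilon$ rounds we find one of cost at most $\varepsilon$. Add one copy of each of its arcs and stop.

The design costs at most $1+3\varepsilon$, and $W\le\lambda^{7\cdot2^{1/\varepsilon}}$. By part (a) and the final copies, every arc outside $B$ that leaves a cut $S$ now has $f_e\le2K\sigma(S)$.

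Given $S$, let $\delta$ be the smallest scale exceeding $\min(d,2K\sigma(S))$. Then (3.2) applies, and $\delta\le4K(\sigma(S)+\frac12)$. Either $\delta>d$ and $n_\delta(S)=0$, or $\delta>\sigma(S)$ and $n_\delta(S)\le2W$. Set these $n_\delta(S)$ arcs aside. The other leaving arcs have capacity at most

$$s_\delta(S)+\sigma(S)\le(K/2)(\sigma(S)+\delta)+\sigma(S)\le3K^2(\sigma(S)+\tfrac12).$$

So we can take $R=\lceil3K^2\rceil$. ⊗

Robustness provides surplus on cuts, whereas rounding requires slack on individual arcs. Given a flow $h$ and an ordering, let $t(S)$ be the flow leaving a prefix $S$ on all but its $R$ heaviest arcs, or $1$ if that amount is less than $1$. Let $t(e)$ be the minimum of $t(S)$ over the prefixes that $e$ leaves.

**Corollary 3.4.** *An $R$-robust design $u$ admits a flow $h$ of value $d-\frac12$ and an ordering in which every arc with $h_e>0$ points forward and satisfies*

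$$u_e-h_e\ge\frac{\min(u_e,t(e))}{4R^2}. \tag{3.5}$$

Proof. Apply Lemma 2.3 with $\omega=u/(2R)$. We need only consider an arc with slack $\theta<\omega_e$. Let $S$ be its prefix and let $r=\sigma(S)+\frac12$. Robustness and (2.4) give $r\le R\theta+r/2$. Hence $t(e)\le\max(1,Rr)\le2Rr\le4R^2\theta$. ⊗

## 4. NARROW FLOWS

Fix the design of Proposition 3.1 and the flow and ordering of Corollary 3.4. Discard all arcs and nodes that carry no flow. Then $O$ is the first node and $D$ is the last.

We will round $h$ to a random flow $g$ of small width with $\mathbb Eg=h$. Rounding is inexpensive on an arc if $g_e\le u_e$ always holds, and also if $g_e$ is rarely positive. Our aim is to make one of these conditions hold on all arcs outside a set of small cost.

### 4.1 Random Paths

Consider the walk from $O$ that chooses each outgoing arc in proportion to its flow. Let the *mass* $\mu(P)$ of an $O$-$D$ path be its probability times $d-\frac12$. The paths through $e$ have total mass $h_e$. Given that the walk uses $e$, its portions before and after $e$ are independent.

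**Lemma 4.1.** *Let $\mathcal E$ be a set of paths and let $0<\theta\le1$. Call an arc $e$ dense if the paths of $\mathcal E$ through $e$ have mass at least $\theta h_e$. The paths containing a dense arc have total mass at most $(2/\theta)(1+\ln(2/\theta))\,\mu(\mathcal E)$.*

Proof. For a nonnegative function $F$ on paths and an initial segment $I$, let $F(I)$ be the $\mu$-average of $F$ over the paths beginning with $I$. The paths having an initial segment with $F(I)\ge z$ have mass at most $z^{-1}\int F\,d\mu$. This is Doob's inequality, and it follows by grouping these paths according to their shortest such segment. The same inequality holds for final segments.

Let $F$ be the indicator of $\mathcal E$, and let $F^*(P)$ be the largest value of $F(I)$ over the initial segments of $P$. Put $\Phi=F^*$ where $F^*\ge\theta/2$, and $\Phi=0$ elsewhere. Doob's inequality gives

$$\int\Phi\,d\mu\le\mu(\mathcal E)+\int_{\theta/2}^1\frac{\mu(\mathcal E)}z\,dz=\big(1+\ln(2/\theta)\big)\mu(\mathcal E).$$

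Now fix a final segment that begins with a dense arc $e$. Choose a random path ending with this segment, and let $I$ be its initial segment ending with $e$. By independence, $I$ has the same distribution as if we had conditioned only on the use of $e$. So the average of $F(I)$ is at least $\theta$. Since $\Phi\ge F(I)-\theta/2$, the average of $\Phi$ over these paths is at least $\theta/2$. Doob's inequality for final segments, applied to $\Phi$, completes the proof. ⊗

### 4.2 Blocks and Bundles

For a scale $\delta$, split the ordering after every proper prefix with $t(S)<\delta$. Call the resulting intervals *$\delta$-blocks*. We treat blocks of different scales as different objects. There is one $1$-block, and every $2\delta$-block is contained in a $\delta$-block, its *parent*. The blocks of the largest scale are single nodes. An arc *lies in* a $\delta$-block, meaning that both its ends do, exactly when $\delta\le t(e)$.

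Let $Z$ be a $\delta$-block. Its *entries* are the heads in $Z$ of the $R$ heaviest arcs leaving the prefix that precedes $Z$. Its *exits* are the tails in $Z$ of the $R$ heaviest arcs leaving the prefix that ends with $Z$. The first block has the single entry $O$, and the last has the single exit $D$. Apart from a set of mass at most $2\delta$, the paths meeting $Z$ enter at an entry and leave at an exit.

Our construction depends on a set $Y$ of *protected* arcs and a number $\Lambda\ge1$. Call an arc *$\delta$-small* if $u_e<\delta/\Lambda$. The pair $(Y,\Lambda)$ is *$j$-admissible* if, for every scale $\delta$ and every $\delta$-block $Z$, the paths that use a $\delta$-small protected arc lying in $Z$ have mass at most $j\delta$. Assume that this condition holds with $j\le R^2$.

We define the *bundles* of each block recursively. The $1$-block has one bundle, consisting of all paths. For a $\delta$-block $Z$ with $\delta\ge2$, consider the paths that

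(i) belong to a bundle of the parent and have an arc lying in $Z$;

(ii) use no $\delta$-small protected arc lying in $Z$; and

(iii) enter $Z$ at an entry and leave it at an exit.

Group these paths by their entry and exit. The groups of mass at least $\delta/2$ are the bundles of $Z$. There are at most $R^2$ of them.

A path that has an arc lying in $Z$ but belongs to no bundle of $Z$ is a *stray* of $Z$. The strays of $Z$ that are not strays of its parent have mass at most $(R^2+2+R^2/2)\delta\le2R^2\delta$. By induction,

$$\text{the strays of a }\delta\text{-block have mass at most }4R^2\delta. \tag{4.1}$$

The *local network* of $Z$ consists of the arcs lying in $Z$ and, for each bundle $\gamma$ of a child of $Z$, a *shortcut* from its entry to its exit. We also denote this shortcut by $\gamma$. All arcs of the local network point forward.

A bundle $\beta$ of $Z$, with mass $\mu_\beta$, defines a flow $x^\beta$ of value $\mu_\beta$ in the local network. Each of its paths contributes its mass along its portion in $Z$, but takes the shortcut $\gamma$ across a child whenever it belongs to a bundle $\gamma$ of that child.

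Let $h_e^\delta$ be the sum of $x_e^\beta$ over the bundles of scale $\delta$. A path through $e$ contributes to $h_e^\delta$ for exactly one scale: the largest for which $e$ lies in a block and the path belongs to a bundle of that block. Also, every path of $\gamma$ belongs to exactly one bundle of the parent. Thus

$$h_e=\sum_\delta h^\delta_e\qquad\text{and}\qquad\mu_\gamma=\sum_\beta x^\beta_\gamma. \tag{4.2}$$

**Lemma 4.2.** *Let $Q=32R^6\Lambda$ and $\pi_e=2Q\sum_\delta h_e^\delta/\delta$. There is a random flow $g$ of value $d-\frac12$ such that*

*(a) $\mathbb Eg_e=h_e$ and $\Pr[g_e>0]\le\pi_e$ for every arc $e$;*

*(b) $g_e\le u_e$ always holds for $e\in Y$; and*

*(c) $g$ always has width at most $22LR^4Q$.*

Proof. For a bundle $\beta$ of scale $\delta$, let $\tau_\beta=\mu_\beta/\lceil Q\mu_\beta/\delta\rceil$. Since $\mu_\beta\ge\delta/2$, we have $\delta/(2Q)\le\tau_\beta\le\delta/Q$. Round the flows $x^\beta$ independently by Lemma 2.2, using $\tau=\tau_\beta$. The rounded flow $\tilde x^\beta$ still has value $\mu_\beta$.

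Give the bundle of scale 1 the multiplier $\rho=1$. In order of increasing scale, define

$$\rho_\gamma=\frac1{\mu_\gamma}\sum_\beta\rho_\beta\tilde x_\gamma^\beta,\qquad\text{and then set}\qquad g_e=\sum_\beta\rho_\beta\tilde x^\beta_e .$$

The value of $\rho_\gamma\tilde x^\gamma$ is exactly the amount that the preceding scale places on the shortcut $\gamma$. Substituting these flows for the shortcuts, one scale at a time, shows that $g$ is a flow of value $d-\frac12$.

(a) The multiplier $\rho_\beta$ is independent of $\tilde x^\beta$. So (4.2) gives $\mathbb E\rho_\beta=1$ by induction, and then $\mathbb Eg=h$. Also, $\Pr[\tilde x^\beta_e>0]\le x_e^\beta/\tau_\beta$, and these bounds sum to at most $\pi_e$.

(b) For a $\delta$-block $Z$, let $\Delta(Z)$ be the sum of $|\rho_\beta-1|\mu_\beta$ over its bundles. We show by induction that $\Delta(Z)\le2R^4\delta/Q$. The bound is trivial for $\delta=1$. If it holds for $Z$, then each bundle of $Z$ has $\rho_\beta\le2$, and so on every arc of the local network

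$$|\rho_\beta\tilde x^\beta-x^\beta|\le|\rho_\beta-1|\,x^\beta+2\delta/Q. \tag{4.3}$$

The shortcuts of any one child $Z'$ together carry at most $\mu_\beta$ units of $x^\beta$. Summing (4.3) over these shortcuts and over the bundles of $Z$ gives $\Delta(Z')\le\Delta(Z)+2R^4\delta/Q$. This completes the induction.

By (4.3), scale $\delta$ contributes at most $\Delta(Z)+2R^2\delta/Q\le4R^4\delta/Q$ to $|g_e-h_e|$. It contributes nothing unless $h_e^\delta>0$. For a protected arc, $h^\delta_e>0$ requires $\delta\le t(e)$ and $\delta\le\Lambda u_e$. Summing the geometric series and using (3.5),

$$|g_e-h_e|\le\frac{8R^4\Lambda\min(u_e,t(e))}Q\le u_e-h_e .$$

(c) Fix a prefix $S$ and a scale $\delta$. At most one $\delta$-block $Z$ has nodes on both sides of $S$. Let $\beta$ be a bundle of $Z$, and let $Z'$ be the child containing the last node of $S$. The local arcs leaving $S$ are of three kinds.

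- Shortcuts of $Z'$. There are at most $R^2$ of these.
- Arcs lying in $Z'$. In $x^\beta$ these carry only strays of $Z'$, and so at most $8R^2\delta$ in total by (4.1).
- Arcs leaving one of the two prefixes that bound $Z'$. All but $2R$ of these carry at most $4\delta$ in total.

Thus, with at most $2R^2$ exceptions, the arcs leaving $S$ carry a total of at most $9R^2\delta$ in $x^\beta$. Since all arcs point forward, rounding preserves the total flow leaving $S$. So the nonexceptional arcs carry at most $9R^2\delta+2R^2\tau_\beta$ in $\tilde x^\beta$, in multiples of $\tau_\beta$. Hence at most $18R^2Q+4R^2\le22R^2Q$ arcs leaving $S$ are positive in $\tilde x^\beta$. Now sum over at most $R^2$ bundles and $L$ scales. ⊗

Call an unprotected arc *heavy* if $\pi_e>\varepsilon$. These are the arcs on which rounding might be expensive. The next lemma shows that we can protect them as well.

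**Lemma 4.3.** *Let $Y'$ consist of $Y$ and the heavy arcs, and let $\Lambda'=\lambda^3R^2Q$. Then $(Y',\Lambda')$ is $(j+1)$-admissible.*

Proof. Fix a $\delta$-block $Z$. Since $\Lambda'\ge\Lambda$, the arcs of $Y$ account for mass at most $j\delta$. Let $e$ be a heavy arc lying in $Z$ with $u_e<\delta/\Lambda'$.

The scales $\delta'\ge\delta$ contribute at most $2Qh_e/\delta\le2Q/\Lambda'\le\varepsilon/2$ to $\pi_e$. So for some scale $\delta'<\delta$,

$$h_e^{\delta'}\ge\frac{\varepsilon\delta'}{4QL}\ge\theta h_e,\qquad\text{where }\theta=\frac{\varepsilon\Lambda'\delta'}{4QL\delta}.$$

Here $\theta\le1$, because $h_e^{\delta'}\le h_e$. Also $\theta\ge1/\delta\ge1/(2d)$, so $1+\ln(2/\theta)\le L$.

The arc $e$ lies in the $2\delta'$-block containing $Z$, so the paths counted by $h_e^{\delta'}$ are strays of that block. Let $\mathcal E$ be the set of all its strays. Both $\mathcal E$ and $\theta$ depend only on $Z$ and $\delta'$, and $\mu(\mathcal E)\le8R^2\delta'$ by (4.1). By Lemma 4.1, the paths that use any of the arcs $e$ associated with this $\delta'$ have mass at most

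$$\frac{16LR^2\delta'}\theta=\frac{64L^2\delta}{\varepsilon\lambda^3}\le\frac\delta L .$$

Summing over $\delta'$ adds at most $\delta$ to the mass. ⊗

**Proof of Theorem 2.1.** Initially let $Y$ be the set of terminal arcs and let $\Lambda=k$. This pair is $1$-admissible. As long as the heavy arcs have total cost greater than $\varepsilon$, apply Lemma 4.3 and rebuild the bundles. The successive sets of heavy arcs are disjoint, so we stop within $1/\varepsilon$ rounds. Throughout, $j\le1/\varepsilon\le R^2$.

Each round multiplies $\Lambda$ by $32\lambda^3R^8$. So in the last round, the flow $g$ of Lemma 4.2 has width at most $(\lambda R)^{O(1/\varepsilon)}=L^{2^{O(1/\varepsilon)}}$.

On protected arcs, $\lceil g_e/f_e\rceil\le u_e/f_e$. On the other arcs, $\mathbb E\lceil g_e/f_e\rceil\le u_e/f_e+\Pr[g_e>0]$. The last term is at most $\varepsilon$ unless the arc is heavy, and the heavy arcs cost at most $\varepsilon$. Hence some outcome satisfies

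$$\sum_ec_e\lceil g_e/f_e\rceil\le(1+3\varepsilon)+\varepsilon+\varepsilon .$$

The integer capacities $f_e\lceil g_e/f_e\rceil$ support a flow of value $d-\frac12$, and therefore an integer flow of value $d$. This flow uses only arcs with $g_e>0$, so it satisfies the same width bound. The terminal arcs are protected, so their capacities are at most $f_e$ and the flow equals $f$ on them. Its restriction to $G$ is therefore feasible for P($\phi$). By (2.2), it costs at most $1+5\varepsilon$. ⊗

## 5. THE SHORTEST PATH FORMULATION AND ITS POLYHEDRON

The constructions of Sections 3 and 4 serve only to prove that a narrow flow exists. The algorithm itself is deterministic and simple. Let $w\ge k$ be the bound of Theorem 2.1, rounded up to an integer.

**Algorithm NARROW**

Step 1: List the *configurations*: the vectors in $\mathbb Z_+^N$ whose components sum to $d$ and that have at most $w+k+1$ nonzero components.

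Step 2: Join one configuration to another by a *move* of length $\phi_e(x)$ if the second arises from the first by transferring $x\ge1$ units from the tail of $e$ to its head.

Step 3: Find a shortest path from the configuration $\max(b,0)$ to the configuration $\max(-b,0)$.

Step 4: Add up the amounts moved on each arc, and cancel all directed cycles.

**Theorem 5.1.** *For $0<\varepsilon\le1$, Algorithm NARROW finds a solution of P($\phi$), and hence of P(IP), that costs at most $1+\varepsilon$ times the optimum. Its running time is $(nd)^{O(w)}$ times a polynomial in the input size, where $w=(k+\log md)^{2^{O(1/\varepsilon)}}$.*

Proof. There are at most $(nd+1)^{w+k+1}$ configurations, which gives the running time. The output is an acyclic integer solution of (2.1). Its flow on each arc splits into pieces no larger than the moves made on that arc. By monotonicity and subadditivity, its cost is at most the length of the path.

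Conversely, take the flow and ordering of Theorem 2.1. Visit the nodes in order, and at each node make one move for every outgoing arc with positive flow. All inflow to a node has arrived by the time we visit it, so these moves are possible. During the visit to node $i$, the commodity is located only at terminals, at $i$, and at the heads of the positive arcs leaving the prefix that ends with $i$. So the moves form a path of configurations whose length equals the cost of the flow. ⊗

We next turn to the polyhedral question. Let $\mathcal P$ be the dominant of the convex hull of feasible solutions to P(IP). That is, $\mathcal P$ consists of all vectors $(f,y)$ that are componentwise at least as large as some point of this hull.

Use the same configurations, but now label each move by a triple $(e,j,x)$ with $1\le x\le\min(C_j,d)$. Such a move loads one facility of type $j$ on $e$ and transfers $x$ units over it. Let $\mathcal Q$ be the projection onto $(f,y)$ of the following system, in which $\ell$ ranges over the moves and $x(\ell)$ is the amount that $\ell$ transfers.

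[Problem P(CONFIG)]:

$$\xi\ge0\text{ is a unit flow from }\max(b,0)\text{ to }\max(-b,0)$$

$$f_e\ge\sum_{\ell\text{ on arc }e}x(\ell)\,\xi_\ell\quad\text{for all }e$$

$$y_{ej}\ge\sum_{\ell\text{ on arc }e\text{ of type }j}\xi_\ell\quad\text{for all }e,j.$$

The system has $mJ(nd)^{O(w)}$ variables and constraints, and it does not depend on the costs.

**Theorem 5.2.** *Every extreme point of $\mathcal Q$ is an integer feasible solution of P(IP), and*

$$(1+\varepsilon)\mathcal P\subseteq\mathcal Q\subseteq\mathcal P .$$

*In particular, $(1+\varepsilon)^{-1}\mathcal Q$ is a relaxation of P(IP) whose integrality gap is at most $1+\varepsilon$ for all nonnegative facility and flow costs.*

Proof. A unit flow $\xi$ is a convex combination of paths plus a nonnegative combination of cycles. The moves of each path add up to an integer feasible solution of P(IP). So $\mathcal Q$ is the dominant of the convex hull of these solutions. This proves the first assertion and the inclusion $\mathcal Q\subseteq\mathcal P$.

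For any nonnegative objective, the proof of Theorem 5.1 gives a path costing at most $1+\varepsilon$ times the minimum over $\mathcal P$. We need only split each move into one move for each facility used. If a point of $(1+\varepsilon)\mathcal P$ were outside $\mathcal Q$, a hyperplane with nonnegative coefficients would separate it from $\mathcal Q$. Taking these coefficients as the objective gives a contradiction. ⊗

Remarks.

(i) Suppose $d$ is polynomially bounded and $k$ is polylogarithmic in the size of the network. Then, for fixed $\varepsilon$, the algorithm and the formulation have quasi-polynomial size. Consequently, this version of the problem is not APX-hard unless every problem in NP can be solved in quasi-polynomial time.

(ii) Existing capacities and upper bounds, which Magnanti and Mirchandani [12] also consider, destroy subadditivity. If only polylogarithmically many arcs of P(IP) have these features, we can enumerate their flows and treat their ends as terminals. Under the assumptions of (i), the scheme remains quasi-polynomial.

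### 5.1 A Lower Bound on the Running Time

For fixed $d$, the problem is polynomially solvable, since there are at most $n^d$ configurations of any support size. One might therefore hope for a scheme that is polynomial in both $n$ and $d$. The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi [10] excludes this possibility.

**Proposition 5.3.** *Assume ETH. There is an $\varepsilon_0>0$ such that, for every $0<\gamma<1$ and every computable function $F$, no algorithm approximates P(IP) within $1+\varepsilon_0$ in time $F(d)\,n^{O((\log d)^{1-\gamma})}$. This is true even for undirected networks with one source, one sink, no flow costs, and $O(\log d)$ facility types.*

Proof. See Appendix I.

## 6. CONCLUSIONS

For single commodity network loading with arbitrary integer capacities and nonnegative costs, we have shown that

(i) for fixed accuracy, some nearly optimal flow has width polynomial in the number of terminals and in $\log md$;

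(ii) with polylogarithmically many terminals and polynomially bounded demand, a shortest path problem of quasi-polynomial size achieves any fixed accuracy;

(iii) under the same assumptions, a linear program of quasi-polynomial size approximates the dominant of the integer hull, in both the flow and the design variables; and

(iv) under ETH, no approximation scheme is polynomial in $n$ and $d$.

The constants are far too large for computation, and our bounds give nothing useful when $d$ is exponential in $n$. There is also a gap between the exponents in Theorem 5.1 and Proposition 5.3. It would be interesting to know whether width $O(\log d)$ suffices for fixed $\varepsilon$ and $k$. Another question is whether the linear program can be replaced by a natural family of inequalities in the original variables.

## APPENDIX I

**Proof of Proposition 5.3.** Consider constraint satisfaction problems with $p$ variables, an alphabet of size $s$, and $q=O(p)$ constraints, each on two distinct variables. Guruswami, Lin, Ren, Sun, and Wu [9, Theorem 1.2] prove the following under ETH. There is a constant $\zeta>0$ such that, for every computable $F$, finding an assignment that violates at most $\zeta q$ constraints of a satisfiable instance requires time $F(p)\,s^{p^{1-o(1)}}$.

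The standard expander replacement (see Dinur [5, Lemma 4.1]) preserves the alphabet and changes $p$, $q$, and $\zeta$ only by constant factors. It lets us assume that each variable occurs in at least one and at most $\Delta$ constraints, for an absolute constant $\Delta$.

Let $M=36q+1$, $r_0=0$, $r_i=M^i$ for $1\le i\le2q$, and $d=M^{2q+1}$. The network has junctions $v_0,\dots,v_q$, with source $v_0$ and sink $v_q$. It also has a node $(x,a)$ for every variable $x$ and value $a$. Each arc offers one facility type at the price given below, and all other types at a price above $36q$.

*Routes.* For constraint $j$, on variables $x$ and $x'$, and for each pair $(a,a')$ that satisfies it, create a route $v_{j-1},z,z',v_j$ with new nodes $z$ and $z'$. Its three arcs have capacities $d$, $d-r_{2j-1}$, and $d-r_{2j}$, and price 9 each.

*Side arcs.* Join $z$ to $(x,a)$ by a side arc of index $2j-1$, and $z'$ to $(x',a')$ by a side arc of index $2j$. A side arc of index $i$ has capacity $r_i$ and price 3.

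*Outlets.* Join each node $(x,a)$ to the sink by an arc of capacity $d$ and price 1.

Given a satisfying assignment, load the corresponding routes, side arcs, and outlets once each. Send the flow along the routes, diverting $r_i-r_{i-1}$ units at the side arc of index $i$. This solution costs $33q+p\le35q$.

**Claim I.1.** *From a solution of cost $33q+p+\chi$ with $\chi\le q$, we can construct an assignment that violates at most $2\Delta\chi$ constraints.*

Proof. The solution loads fewer than $M$ facilities. So the side arcs of index less than $i$ have total capacity less than $r_i$, and all side arcs together have capacity less than $d$. It follows that the loaded route arcs connect the source to the sink. Thus each constraint has a completely loaded route.

Suppose constraint $j$ has exactly three route facilities, on the route through $z$ and $z'$. Let $S_{2j-1}$ consist of $v_0,\dots,v_{j-1}$, all route nodes of earlier constraints, and $z$. Let $S_{2j}=S_{2j-1}\cup\{z'\}$. The route capacity across either cut $S_i$ is $d-r_i$, and earlier side arcs cannot make up the difference. So both side arcs of this route are loaded.

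Consequently, the routes and side arcs of a constraint either cost exactly 33 and consist of just these five facilities, or cost at least 36. In the first case, call the constraint *tight*. A tight constraint selects a value for each of its two variables.

Suppose all constraints containing $x$ are tight, and one of them selects the value $a$ for $x$. Let $i$ be the largest index of a loaded side arc at $(x,a)$. Across the cut $S_i\cup\{(x,a)\}$, the route arcs have capacity $d-r_i$ and the side arcs have capacity less than $r_i$. So the outlet of $(x,a)$ is loaded. Thus the outlets of $x$ cost at least the number of values selected for $x$.

Let $\alpha$ be the number of constraints that are not tight. Let $\beta$ be the number of variables whose constraints are all tight but select more than one value. The solution costs at least $33q+3\alpha+(p-2\alpha)+\beta$, so $\alpha+\beta\le\chi$.

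For all but at most $2\alpha+\beta$ variables, the constraints containing the variable are tight and select a common value. Assign that value, and assign the other variables arbitrarily. At most $\Delta(2\alpha+\beta)\le2\Delta\chi$ constraints are violated. ⊗

Take $\varepsilon_0=\zeta/(70\Delta)$. On a satisfiable instance, a solution within $1+\varepsilon_0$ of the optimum has $\chi\le35\varepsilon_0q$, and so yields an assignment violating at most $\zeta q$ constraints.

The network has $O(qs^2)$ nodes and arcs and at most $4q+1$ facility types, and $\log d=\Theta(q\log q)$. The running time in the proposition would therefore be $F'(p)\,s^{O((p\log p)^{1-\gamma})}$ for a computable $F'$. This contradicts the theorem of [9]. ⊗

## REFERENCES

[1] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs", *Journal of the ACM* **41** (1994) 153–180.

[2] A. A. Benczúr and D. R. Karger, "Randomized approximation schemes for cuts and flows in capacitated graphs", *SIAM Journal on Computing* **44** (2015) 290–319.

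[3] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula, "Approximability of capacitated network design", *Algorithmica* **72** (2015) 493–514.

[4] S. Chopra, I. Gilboa, and S. T. Sastry, "Source sink flows with capacity installation in batches", *Discrete Applied Mathematics* **85** (1998) 165–192.

[5] I. Dinur, "The PCP theorem by gap amplification", *Journal of the ACM* **54** (2007), Article 12.

[6] R. E. Erickson, C. L. Monma, and A. F. Veinott, Jr., "Send-and-split method for minimum-concave-cost network flows", *Mathematics of Operations Research* **12** (1987) 634–664.

[7] J. Feldman and M. Ruhl, "The directed Steiner network problem is tractable for a constant number of terminals", *SIAM Journal on Computing* **36** (2006) 543–561.

[8] I. Gholami and M. Hajiaghayi, "Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap", arXiv:2611.06894 (2026).

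[9] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, "Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH", arXiv:2404.08870 (2024).

[10] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT", *Journal of Computer and System Sciences* **62** (2001) 367–375.

[11] D. R. Karger, "Minimum cuts in near-linear time", *Journal of the ACM* **47** (2000) 46–76.

[12] T. L. Magnanti and P. Mirchandani, "Shortest paths, network design, and associated polyhedra", Working Paper OR 215-90, Operations Research Center, MIT (1990).

[13] S. Nematollahi and D. Vaz, "Buy-at-bulk facility location on trees", arXiv:2608.26337 (2026).

[14] G.-C. Rota, "An 'Alternierende Verfahren' for general positive operators", *Bulletin of the American Mathematical Society* **68** (1962) 95–102.

[15] W. I. Zangwill, "Minimum concave cost flows in certain networks", *Management Science* **14** (1968) 429–450.
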